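# BICE: Exact Frontier Escape with One Spare Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed linear map that deletes Gaussian classes pays a retain cost known as the entanglement frontier. Gating the map avoids this cost but gives up the guarantee of exact deletion. We ask whether a finite network can delete exactly and still pass retained features through unchanged. For $K\ge3$ generic forget classes in dimension $d$, the answer changes sharply at $d=K$. If $d\ge K$, one ReLU network deletes exactly at every noise level and is the identity around every retain mean. Its retain cost is $e^{-\Omega(1/\sigma^2)}$, whereas an entangled frontier is $\Omega(\sigma^2)$. If $d=K-1$, every deleting map with finitely many affine pieces is singular almost everywhere. If $d\le K-2$, every deleting ReLU network is constant. The construction, **B**alanced **I**sometric **C**opy **E**rasure (BICE), rests on a geometric theorem: every $K$-vertex simplex has finitely many congruent copies in $\mathbb R^K$ that use each point equally often in every vertex role. Symmetry groups generically need dimension $\binom K2$ for the same task. We also show that the number of invertible pieces required jumps from $K$ at a regular simplex to $\Theta(K^2)$ at generic nearby simplices in high dimension.

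## 1 Introduction

Representation-level class unlearning edits a model's features so that a freshly trained probe cannot recover the forgotten classes. Cai et al. (2026a) formalize the within-forget part of this task for Gaussian classes with a common covariance. They determine the least retain cost of a deleting linear map, the entanglement frontier. Their method SCOPE goes below it by projecting mainly those inputs that a gate reads as forgotten.

The two sides of that comparison meet different standards. The linear map deletes exactly. The gated map carries a leakage bound that depends on the mass missed by the gate, and Gaussian classes put mass in every open set. Any region left untouched for the retain classes therefore receives forget inputs, whose location there reveals something about their label. *Can a finite network leave the retained features alone and still delete exactly?*

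It can, provided it sends other inputs into the untouched region to cancel that evidence. Whether finitely many affine pieces can do so depends on the geometry of the forget means. Our contributions are as follows:

- We prove a dimension threshold for exact deletion by ReLU networks (Theorem 1). One dimension beyond the affine hull of the forget means is sufficient, and generically necessary, for passing an open set through.
- We reduce the question, for arbitrary measurable gates, to the existence of a *balanced set* of isometries (Theorem 2). We construct one for every simplex in $\mathbb R^K$ (Theorem 3).
- We prove a quadratic lower bound on the number of invertible pieces, tight up to a constant near regular simplices (Theorem 4).
- We turn a balanced set into a ReLU eraser with an explicit retention bound (Propositions 1 and 2).

## 2 Related Work

LEACE (Belrose et al. 2023) and the frontier of Cai et al. (2026a) settle optimal affine and linear erasure. Cai, Kim, and Joo (2026b) combine a gate with Gaussian optimal transport. Their chance-level bound assumes that the edited forget laws coincide, which is the property we construct. Perfect nonlinear erasure has been studied for finitely supported representations (Basu Roy Chowdhury et al. 2025), while learned nonlinear erasers reduce dependence numerically (Akbari, Afshari, and Boddeti 2026). The classical source of exact equality in law is invariance under a group that has all the means in one orbit. Every simplex embeds in an orbit of a finite group (Frankl and Rödl 1990; Karamanlis 2021), and three dimensions suffice for triangles (Leader, Russell, and Walters 2012). In general that route needs quadratic dimension (Section 3). We borrow the Frankl–Rödl scheme of shrinking a simplex, approximating it, and repairing its distances. Our new step replaces the orthogonal products in that scheme by translations, so that a single spare dimension can be reused. The sphere and transcendence obstructions below have counterparts in Euclidean Ramsey theory (Erdős et al. 1973; Leader, Russell, and Walters 2011). Our rigidity proof uses analytic continuation and mixture identifiability as in Kivva et al. (2022), and the independence argument in Appendix D follows Deneufchâtel et al. (2011).

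## 3 Theoretical Analysis

The forget classes are $\mathcal F=\{1,\dots,K\}$ with $K\ge2$, and the retain classes form a finite nonempty set $\mathcal R$. Class $c$ has features $z\sim\mathcal N(\mu_c,\sigma^2\Sigma)$ in $\mathbb R^d$, where $\Sigma\succ0$ and the forget means are distinct. All the map classes below are preserved by linear changes of coordinates, so we whiten and take $\Sigma=I$.

**Deletion criterion.** As in Cai et al. (2026a), a measurable $T:\mathbb R^d\to\mathbb R^d$ *deletes* if no linear probe with bias attains balanced accuracy above $1/K$ on the forget classes from $T(z)$.

**Lemma 1.** *A measurable map $T$ deletes if and only if $T(z)$ has the same law under all forget classes.*

**Retain cost.** With $W_{\mathcal R}$ the retain rows of the head, the cost is
$$\mathrm{RC}(T)=\mathbb E\,\|W_{\mathcal R}(z-T(z))\|^2,$$
where $z$ follows the equal mixture of the retain classes. Let $P$ be the orthogonal projector onto the span of the differences of the forget means. The linear part $L$ of a deleting affine map satisfies $LP=0$. Keeping only the contribution of the noise gives
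$$\mathrm{RC}(T)\ge\sigma^2\|W_{\mathcal R}(I-L)\|_F^2\ge\sigma^2\|W_{\mathcal R}P\|_F^2. \tag{1}$$
The frontier is thus $\Omega(\sigma^2)$ whenever the readout is entangled, meaning $W_{\mathcal R}P\neq0$.

**Definition 1 (Finitely gated map).** A map is *finitely gated* if $\mathbb R^d$ has a finite Borel partition on each part of which it agrees with an affine map, called an *expert*. An expert is *live* if it is invertible and is used on a set of positive Lebesgue measure.

Finite ReLU networks compute exactly the continuous maps with finitely many affine pieces on polyhedra (Arora et al. 2018), so they are finitely gated. A finitely gated map that passes an open set through unchanged has the identity as a live expert.

**The dimension threshold.** Our main result separates three regimes.

**Theorem 1 (Dimension threshold).** *Let $K\ge3$. For Lebesgue-almost every choice of forget means, the following hold.*

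*(a) Let $d\ge K$. For almost every choice of retain means, there is a ReLU network $T$ that deletes for every $\sigma>0$ and is the identity near each retain mean. As $\sigma\to0$, $\mathrm{RC}(T)\le e^{-\Omega(1/\sigma^2)}$.*

*(b) Let $d=K-1$. Nonconstant deleting ReLU networks exist, but no finitely gated map with a live expert deletes at any $\sigma>0$.*

*(c) Let $d\le K-2$. Every ReLU network that deletes at some $\sigma>0$ is constant.*

*Part (a) holds for all affinely independent forget means.*

**Balanced sets.** Parts (a) and (b) are governed by a finite geometric object.

**Definition 2 (Balanced set).** A nonempty set of distinct isometries $g_1,\dots,g_N$ of $\mathbb R^d$ is *balanced* if the multiset $\{g_1\mu_c,\dots,g_N\mu_c\}$ is the same for all $c\in\mathcal F$.

**Theorem 2 (Rigidity).** *Fix $\sigma>0$. A finitely gated deleting map with at least one and at most $N$ live experts exists if and only if a balanced set of size at most $N$ exists.*

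For $K=2$, the identity and the reflection exchanging the means are balanced. More generally, a finite group with all the means in one orbit is balanced.

Groups are expensive in dimension, however. Finite isometry groups of $\mathbb R^d$ fall into countably many conjugacy classes. Once a group and $K$ of its elements are fixed, the $\binom K2$ squared distances are polynomial functions of one point of $\mathbb R^d$. Almost every simplex shape therefore requires $d\ge\binom K2$ to lie in a finite orbit. Dropping the group law reduces this to $K$.

**Theorem 3 (One spare dimension).** *Any $K$ affinely independent points in $\mathbb R^d$ with $d\ge K$ have a balanced set. For $K\ge3$, almost every $K$-tuple in $\mathbb R^{K-1}$ has none.*

**The number of experts.** By Theorem 2, counting live experts amounts to counting isometries.

**Theorem 4 (Expert count).**

*(a) Suppose the forget means determine $m$ distinct nonzero distances and have diameter $\Delta$. If they have a balanced set of size $N$, then $N\ge\max\{K,m+1\}$, and they lie on a sphere of radius at most $(N-1)\Delta$.*

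*(b) Suppose $\|\mu_a-\mu_b\|^2=\bar D+E_{ab}$ for $a\ne b$, where $E$ is symmetric with zero diagonal and $\|E\|_{\rm op}\le2\bar D/K$. If $d\ge\binom K2$, there is a balanced set of size at most $4^{\lceil\log_2K\rceil}<4K^2$.*

A regular simplex needs exactly $K$ isometries, supplied by its cyclic symmetries. A generic small perturbation needs more than $\binom K2$. In particular, one affine transport per predicted forget class, together with the identity, cannot delete generic classes exactly once $K\ge4$, if any of these experts is live. The radius bound shows that no function of $K$ alone bounds the count for all simplices.

**Corollary 1 (Hard gates).** *Let $P_{\mathcal Q}\neq0$ be an orthogonal projector and $h:\mathbb R^d\to\{0,1\}$ a Borel gate. If $z\mapsto z-h(z)P_{\mathcal Q}z$ deletes, then $h=1$ almost everywhere, so the map is subject to the frontier.*

Indeed, it would otherwise have exactly one live expert, contrary to Theorems 2 and 4(a).

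## 4 Balanced Isometric Copy Erasure

BICE protects a cell around each retain mean and routes congruent decoy cells onto it. Balance makes the total incoming distribution independent of the forget label.

**Decoys.** Take a balanced set. Composing with $g_1^{-1}$, assume that $g_1$ is the identity. Let $\rho$ be the least distance between the points
$$p_{j,r}=g_j^{-1}\mu_r,\qquad 1\le j\le N,\quad r\in\mathcal R,$$
over distinct index pairs. Because the $g_j$ are distinct, $\rho>0$ unless the tuple of retain means lies in a finite union of proper affine subspaces.

**Algorithm 1: Balanced Isometric Copy Erasure**

*Input:* a balanced set with $g_1=\mathrm{id}$, and retain means with $\rho>0$.

1. Form the open Voronoi cells $V_{j,r}$ of the points $p_{j,r}$.
2. Set $A_r=\{z:\|z-\mu_r\|_\infty<\rho/2\}\cap\bigcap_j g_jV_{j,r}$.
3. Let $B_r$ be $\overline{A_r}$ shrunk about $\mu_r$ by the factor $2/3$.
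4. Triangulate $\overline{A_r}$ with $B_r$ as a subcomplex. Put $F(v)=v$ at vertices in $B_r$ and $F(v)=0$ at the other vertices. Interpolate affinely, and put $F=0$ outside $\bigcup_rA_r$.
5. Return $T(z)=\sum_{j=1}^N F(g_jz)$.

**Proposition 1 (Exact escape).** *The map $T$ is a bounded ReLU network that deletes for every $\sigma>0$. For every retain class $r$,*
$$\Pr[T(z)\ne z\mid Y=r]\le(N^2|\mathcal R|+2d)\,e^{-\rho^2/(18\sigma^2)}. \tag{2}$$
*Consequently $\mathrm{RC}(T)=O(e^{-\rho^2/(36\sigma^2)})$ as $\sigma\to0$. Deletion remains exact if the Gaussian noise is replaced by any orthogonally invariant noise shared by the forget classes.*

**Margin.** At $d=K$, our balanced sets are very large and $\rho$ may be tiny. Further dimensions restore a margin on the scale of the class separation. Let $\rho_0$ be the smallest of the distances between retain means and the distances from retain means to the affine hull of the forget means. Assume $\rho_0>0$.

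**Proposition 2 (Margin).** *Suppose a congruent copy of the forget means has a balanced set of size $N$ in $\mathbb R^m$, and*
$$d\ge m+\max\{|\mathcal R|,\ 16\ln(N|\mathcal R|)\}.$$
*Then Algorithm 1 can be run with $N$ isometries and $\rho\ge\rho_0$.*

For example, take 20 forget classes satisfying the distance condition of Theorem 4(b), and 80 retain classes. Then 1024 isometries give margin $\rho_0$ in every dimension $d\ge372$.

## 5 Conclusion

Finite ReLU networks can escape the entanglement frontier without giving up exact deletion. For $K\ge3$ generic classes, they can delete while passing retained features through precisely when $d\ge K$. These are population results about the within-forget criterion, and the construction uses the class means and the shared covariance. The lower bounds do not restrict approximate deletion. We have not determined the least size of a balanced set at $d=K$, or the best retain cost of the singular networks that remain at $d=K-1$.

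## Appendix

### A Deletion and Rigidity

**Proof of Lemma 1.** Equal laws give every classifier balanced accuracy $1/K$.

Conversely, suppose $T$ deletes, and let $Q_c$ be the law of $T(z)$ in class $c$. Fix $a\neq b$ and an affine function $\ell$ whose zero set is null for $Q_a$ and $Q_b$. Give $a$ the score $\ell$, give $b$ the score $-\ell$, and give every other class the score $-1$. This probe has balanced accuracy
$$\frac{1+Q_a(\ell>0)-Q_b(\ell>0)}{K}.$$
Applying the deletion criterion to $\pm\ell$ gives $Q_a(\ell>0)=Q_b(\ell>0)$. In each direction this covers all but countably many thresholds. Hence $Q_a=Q_b$ by the Cramér–Wold theorem. ∎

**Proof of Theorem 2.** Suppose $T$ deletes and has distinct live experts $T_iz=L_iz+b_i$, used on sets $C_i$. Singular experts take values in a Lebesgue-null set. The absolutely continuous part of $Q_c$ therefore has density
$$\sum_i\mathbf 1_{T_iC_i}\,\varphi_{i,c},$$
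where $\varphi_{i,c}$ is the density of $\mathcal N(T_i\mu_c,\sigma^2L_iL_i^\top)$.

For some nonempty index set $J$, the points lying in $T_iC_i$ exactly for $i\in J$ form a set of positive measure. Almost everywhere on that set, $\sum_{i\in J}\varphi_{i,c}$ is independent of $c$. These sums are real analytic, so they agree on all of $\mathbb R^d$.

Distinct Gaussian densities are linearly independent (Yakowitz and Spragins 1968). Fix $i_0\in J$, and let $J_0$ consist of the $i\in J$ with $L_iL_i^\top=L_{i_0}L_{i_0}^\top$. Then the multiset $\{T_i\mu_c:i\in J_0\}$ is independent of $c$. The maps $T_{i_0}^{-1}T_i$, $i\in J_0$, are distinct isometries and form a balanced set.

Conversely, let $g_1,\dots,g_N$ be balanced. Choose $x$ so that the points $g_j^{-1}x$ are distinct, and a small cube $A$ around $x$ so that the sets $g_j^{-1}A$ are disjoint. Let $T=g_j$ on $g_j^{-1}A$ and $T=0$ elsewhere. For a Borel set $B$ not containing $0$,
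$$Q_c(B)=\sum_j\mathcal N(g_j\mu_c,\sigma^2I)(A\cap B).$$
This is independent of $c$, and hence so is the remaining mass at $0$. ∎

### B Existence in Theorem 3

It suffices to treat $d=K$, because isometries extend by the identity on additional coordinates. Write $X=(\mu_1,\dots,\mu_K)$. For a $K$-tuple $y$ in $\mathbb R^K$, let $D(y)\in\mathbb R^{\binom K2}$ list its squared distances. A *copy* is a tuple $x$ with $D(x)=D(X)$. Every copy is the image of $X$ under an isometry.

We use formal monomials $t^v$ for $v\in\mathbb R^K$, with $t^vt^w=t^{v+w}$, and put
$$[y]=(t^{y_1},\dots,t^{y_K}).$$
A nonempty finite list of tuples is *balanced* if the sum of their brackets has equal coordinates. Our goal is a balanced list of distinct copies.

A *multiplier* is a nonempty finite sum of monomials. Call $y$ *reachable* if $h[y]$ is a sum of brackets of copies for some multiplier $h$. Multiplication by $t^v$ translates a copy. Hence, if $y^1,\dots,y^n$ are reachable with multipliers $h_1,\dots,h_n$, then
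$$h_1\cdots h_n\sum_i[y^i]\quad\text{is a sum of brackets of copies.} \tag{3}$$

**Step 1: cuts can be subtracted.** For $S\subseteq\mathcal F$, let $\delta_S$ be the indicator vector of the pairs separated by $S$. Let $\mathcal C$ be the convex cone generated by these vectors. We claim that $y$ is reachable whenever $D(X)-D(y)\in\mathcal C$.

Write $D(X)-D(y)=\sum_{k=1}^m s_k\delta_{S_k}$ with $s_k>0$, and induct on $m$. If $m=0$, then $y$ is a copy. Otherwise choose $w$ orthogonal to the affine hull of $y$, with $\|w\|^2=s_m$. This is possible because that hull has dimension at most $K-1$.

Obtain $y'$ by adding $w$ to the vertices in $S_m$, and $y''$ by adding $w$ to the other vertices. Then
$$D(y')=D(y'')=D(y)+s_m\delta_{S_m},\qquad [y']+[y'']=(1+t^w)[y].$$
Both $y'$ and $y''$ are reachable by induction, so $y$ is reachable by (3).

**Step 2: a balanced list with repetitions.** The cuts span $\mathbb R^{\binom K2}$, since $\delta_{\{a\}}+\delta_{\{b\}}-\delta_{\{a,b\}}$ is twice a coordinate vector. The sum of all cuts is a positive multiple of the all-ones vector $\mathbf 1$. Hence $\mathbf 1$ lies in the interior of $\mathcal C$.

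The Gram matrix of the vectors $\mu_c-\mu_1$, $c\ge2$, is positive definite and depends linearly on $D(X)$. For small $s>0$ there is therefore a simplex $Y$ with $D(Y)=D(X)-s\mathbf 1$. Place its circumcenter at the origin. Let $O$ be Haar distributed in $O(K)$, and let $\pi$ round each coordinate down to a multiple of $\varepsilon$.

The random tuple $y=(\pi(OY_1),\dots,\pi(OY_K))$ takes finitely many values. Its vertices have the same law, because the $Y_c$ have the same norm. For small $\varepsilon$, the vector $D(X)-D(y)$ is always close to $s\mathbf 1$, so every value of $y$ is reachable.

The positive probabilities of these values solve the balance equations, which form a homogeneous linear system with integer coefficients. Rational solutions are dense in its solution space, so it has a positive integer solution. This gives a balanced list of reachable tuples, and (3) turns it into a balanced list of copies.

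**Step 3: removing repetitions.** Let $X'$ be the simplex obtained by moving vertex $K$ halfway to its foot on the affine hull of the opposite face. Apply Steps 1 and 2 to $X'$, obtaining a balanced list $y^1,\dots,y^n$ of tuples congruent to $X'$.

Fix one such tuple $y$. The face opposite $y_K$ has dimension $K-2$. Identify its orthogonal plane through the foot with $\mathbb C$, using the altitude of $X$ as the unit of length, so that the foot is $0$ and $y_K=1/2$. For $a\in(0,1)$, define
$$w_{1,2}=a-\tfrac12\pm \mathrm i\sqrt{1-a^2},\qquad w_{3,4}=\tfrac12-a\pm \mathrm i\sqrt{2a-a^2}.$$
Then $|1/2+w_k|=1$ and $\sum_kw_k=0$. Put $v_k=w_1+\dots+w_k$, so that $v_0=v_4=0$.

Moving $y_K$ by $w_k$ gives a copy of $X$. Translate this copy by $v_{k-1}$ and call it $x^k$. Its face is displaced from that of $y$ by $v_{k-1}$, and its last vertex by $v_k$. Thus
$$\sum_{k=1}^4[x^k]=h[y],\qquad h=\sum_{k=0}^3t^{v_k}. \tag{4}$$

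The differences $v_k-v_l$, $0\le l<k\le3$, are
$$w_1,\quad w_2,\quad w_3,\quad -w_4,\quad 2a-1,\quad \mathrm i\big(\sqrt{2a-a^2}-\sqrt{1-a^2}\big).$$
Each is an injective function of $a$. Moreover, the four $w_k$ are distinct when $a\ne1/2$.

Apply (4) to $y^1,\dots,y^n$ in turn, with parameters $a_i$, copies $x^{i,k}$, and multipliers $h_i$. By excluding finitely many values of each $a_i$, we arrange two properties.

- All coefficients of $h_1\cdots h_i$ are at most one. For this, the six differences above must avoid the finite difference set of the support of $h_1\cdots h_{i-1}$.
- No two of the $x^{i,k}$ are translates of each other. For this, their edge vectors $y^i_K-y^i_1+w_k(a_i)$ are chosen distinct.

Every subproduct of $h_1\cdots h_n$ also has coefficients at most one. The left side of
$$\sum_{i,k}\Big(\prod_{l\ne i}h_l\Big)[x^{i,k}]=h_1\cdots h_n\sum_i[y^i]$$
is therefore a sum of brackets of distinct copies. The right side has equal coordinates. ∎

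### C Counting and Nonexistence

**Proof of Theorem 4(a).** Let $S$ be the set of all points $g_j\mu_c$. Balance gives $K\le|S|\le N$. For every $a$, each $x\in S$ equals $g_j\mu_a$ for some $j$. So $x$ has a neighbor in $S$ at each of the $m$ distances, and $N\ge m+1$.

Join two points of $S$ if they belong to a common copy $(g_j\mu_c)_c$. The copies in one connected component again form a balanced set, of size $n\le N$. We call such a set *connected*. Translate all its copies so that one point is the origin. Every point then has norm at most $(N-1)\Delta$.

The vectors $n^{-1/2}(g_1\mu_c,\dots,g_n\mu_c)\in\mathbb R^{nd}$ form a tuple congruent to the means. By balance they have a common norm, which is at most $(N-1)\Delta$. Intersecting this sphere with their affine hull proves the radius bound. ∎

**Proof of Theorem 4(b).** Let $G$ be the additive group $\mathbb F_q^2$, where $q=2^{\lceil\log_2K\rceil}$. Use the standard Sidon set $s_c=(x_c,x_c^3)$, with distinct $x_c\in\mathbb F_q$. The sums $s_a+s_b$, $a<b$, are nonzero and distinct, because $x_a+x_b\neq0$ and $x_a^3+x_b^3$ determine $x_ax_b$.

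For each character $\chi:G\to\{\pm1\}$, set
$$\lambda_\chi=\frac1{|G|}\Big(\bar D-\sum_{a<b}E_{ab}\chi(s_a)\chi(s_b)\Big).$$
The inner sum is at most $K\|E\|_{\rm op}/2$, so $\lambda_\chi\ge0$. Orthogonality of characters gives
$$\sum_\chi\lambda_\chi\big(1-\chi(s_a+s_b)\big)=\bar D+E_{ab}\qquad(a<b).$$
By Carathéodory's theorem for cones, we may replace the $\lambda_\chi$ by nonnegative weights satisfying the same equations, at most $\binom K2$ of them nonzero.

The points $\big(\sqrt{\lambda_\chi/2}\,\chi(s_c)\big)_\chi$ are then congruent to the means and use at most $\binom K2$ coordinates. They lie in one orbit of $G$ acting by sign changes. The image of $G$ is the required balanced set. ∎

**Transfer principle.** Almost every tuple $\mu$ has coordinates algebraically independent over $\mathbb Q$, and such tuples are dense. Let $\mu$ and $\nu$ be two of them. The isomorphism $\mathbb Q(\mu)\to\mathbb Q(\nu)$ extends to an embedding into $\mathbb C$ of any finitely generated extension of $\mathbb Q(\mu)$. This holds because $\mathbb C$ is algebraically closed and has infinite transcendence degree. The embedding preserves polynomial equations over $\mathbb Q$ and sends nonzero numbers to nonzero numbers.

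**Nonexistence in Theorem 3.** Let $K=d+1\ge3$, and suppose that an algebraically independent $\mu$ has a balanced set. Take it connected, of size $N$.

Choose an algebraically independent real tuple $\nu$ such that $\nu_1,\dots,\nu_d$ lie in fixed small neighborhoods of the standard basis vectors, and
$$\|\nu_{d+1}-p\|\le\varepsilon,\qquad p=\frac1d\sum_{c\le d}\nu_c.$$
Transfer gives a connected balanced set for $\nu$ consisting of complex maps $g_jz=O_jz+b_j$ with $O_j^\top O_j=I$. Norms below are Hermitian, and the positive constants $c_0,C$ depend only on $d$ and $N$.

Put $M=\max_j\|O_j\|_F>0$. By connectedness, after a common translation all the points $g_j\nu_c$ and $g_jp$ have norm at most a constant times $M$. The variance identity and balance give
$$\frac1d\sum_j\sum_{c\le d}\|O_j(\nu_c-p)\|^2=\sum_j\big(\|g_j\nu_{d+1}\|^2-\|g_jp\|^2\big)\le C\varepsilon M^2. \tag{5}$$

Let $f_1,\dots,f_d$ be a real orthonormal basis whose first $d-1$ vectors span the vectors $\nu_c-p$, $c\le d$. For a complex orthogonal $O$, write $o_i=Of_i$. Then
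$$o_do_d^\top=I-\sum_{i<d}o_io_i^\top.$$
Taking operator norms gives $\|o_d\|^2\le1+\sum_{i<d}\|o_i\|^2$. Also $\|o_1\|^2\ge|o_1^\top o_1|=1$. Since $d\ge2$, it follows that
$$\|O\|_F^2\le3\sum_{i<d}\|o_i\|^2.$$
The $d-1$ nonzero eigenvalues of $\sum_{c\le d}(\nu_c-p)(\nu_c-p)^\top$ are bounded below uniformly. So the left side of (5) is at least $c_0M^2$. Taking $\varepsilon<c_0/C$ gives a contradiction. ∎

### D Networks Below the Threshold

Singular experts need a different argument, because their output densities involve the shapes of their cells.

**Lemma 2.** *Let $f:\mathbb R^d\to\mathbb R$ be a ReLU network, and let $f_j$ be its nonconstant affine pieces on full-dimensional polyhedra $C_j$. If $f(z)$ has the same law under all forget classes, then the set $\{f_j(\mu_c)\}_j$ is independent of $c$.*

*Proof.* Let $\mathcal G$ consist of the functions $e^{-at^2+bt}$ with $a>0$ and $b\in\mathbb R$. They are linearly independent. For words $w$ in the alphabet $\mathcal G$, define entire functions by
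$$I_\emptyset=1,\qquad I_{gw}(t)=\int_0^tg(s)I_w(s)\,ds.$$
Let $\mathcal I$ be their real span. Let $\mathcal K$ be the field generated over $\mathbb R$ by $t$ and $\mathcal G$. It is closed under differentiation.

*(i) No nonzero real combination $u$ of elements of $\mathcal G$ has an antiderivative in $\mathcal K$.* This is a case of Liouville's theorem, and we give a direct proof. By taking dominant terms in numerator and denominator, every nonzero element of $\mathcal K$ has the form
$$r(t)e^{at^2+bt}\big(1+O(e^{-\epsilon t})\big)\qquad(t\to+\infty),$$
with $r$ rational and $\epsilon>0$. Suppose $\int_t^\infty u\in\mathcal K$, and let $g$ be the dominant Gaussian in $u$. The ratio $g(t)^{-1}\int_t^\infty g$, which has order $1/t$, would then agree with a rational function up to an exponentially small error. After an affine change of variable, however, its asymptotic series is a nonzero multiple of the divergent series $\sum_n(-1)^n(2n-1)!!\,t^{-2n-1}$.

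*(ii) The $I_w$ are linearly independent over $\mathcal K$.* Otherwise take a relation $\sum k_wI_w=0$ with least maximal word length $n\ge1$, and then with fewest words of length $n$. Normalize the coefficient of one such word $w_0$ to $1$. Differentiating gives
$$\sum_w\Big(k_w'+\sum_g g\,k_{gw}\Big)I_w=0.$$
The word $w_0$ has disappeared, so this relation is trivial by minimality. Thus the coefficients $k_w$ of words of length $n$ are constants. For $w$ obtained from $w_0$ by deleting its first letter, the equation $k_w'=-\sum_gk_{gw}g$ contradicts (i).

*(iii) Let $C(t)=\{x\in\mathbb R^k:\langle n_i,x\rangle\le\ell_i(t)\text{ for all }i\}$, with finitely many affine functions $\ell_i$. Its standard Gaussian measure $\gamma_k(C(t))$ agrees piecewise with elements of $\mathcal I$, with finitely many breakpoints.* We induct on $k$, the case $k=0$ being immediate. After subdividing the $t$-axis, we may dispose of constraints with $n_i=0$, normalize the others, and discard redundant parallel constraints. On each resulting interval, either the measure is zero or the bounding hyperplanes are distinct. In the latter case, with $\phi$ the standard normal density,
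$$\frac{d}{dt}\gamma_k(C(t))=\sum_i\ell_i'\,\phi(\ell_i(t))\,\gamma_{k-1}\{x\in n_i^\perp:x+\ell_i(t)n_i\in C(t)\}.$$
Terms with $\ell_i'=0$ vanish. In the others, $\phi(\ell_i)$ is a multiple of an element of $\mathcal G$, and the last factor is covered by induction. Integration proves (iii).

Now consider the law of $f(z)$ in class $c$. Its absolutely continuous part has density $\sum_j\varphi_{j,c}G_{j,c}$. Here $\varphi_{j,c}$ is the normal density of $f_j(z)$, whose mean is $f_j(\mu_c)$, and
$$G_{j,c}(t)=\Pr[z\in C_j\mid f_j(z)=t,\ Y=c].$$
This function has the form in (iii). It is nonnegative, and it is positive on $f_j(\operatorname{int}C_j)$.

Fix $j,c,c'$, and choose a subinterval of $f_j(\operatorname{int}C_j)$ free of all breakpoints. The densities of classes $c$ and $c'$ agree there. By (ii) and the independence of $\mathcal G$, each Gaussian has the same total coefficient in $\mathcal I$ in both densities. The coefficient of $\varphi_{j,c}$ in class $c$ is positive on the interval. Hence $\varphi_{j,c}=\varphi_{k,c'}$ for some $k$, and $f_j(\mu_c)=f_k(\mu_{c'})$. ∎

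### E The Eraser and the Main Theorem

**Proof of Proposition 1.** The set $B_r$ lies in the interior of $A_r$, so $F$ vanishes on $\partial A_r$. Thus $F$, and hence $T$, is bounded, continuous, and affine on finitely many polyhedra.

The sets $g_j^{-1}A_r\subseteq V_{j,r}$ are pairwise disjoint. At most one summand of $T$ is therefore nonzero at any point, and $T(z)=z$ on each $B_r$.

Let $\xi$ be the shared orthogonally invariant noise. For a Borel set $B$ not containing $0$,
$$\Pr[T(\mu_c+\xi)\in B]=\sum_j\Pr[F(g_j\mu_c+\xi)\in B].$$
Balance makes this independent of $c$, so $T$ deletes.

The polytope $B_r$ is cut out by at most $N^2|\mathcal R|+2d$ halfspaces, whose boundaries are at distance at least $\rho/3$ from $\mu_r$. A union bound over Gaussian tails gives (2). The fourth moment of $\|z-T(z)\|$ is bounded uniformly for $\sigma\le1$, so Cauchy–Schwarz gives the cost bound. ∎

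**Proof of Proposition 2.** Extend the affine hull of the forget means to an $m$-dimensional affine space $L$. Since $d\ge m+|\mathcal R|$, the added directions can be chosen orthogonal to the components of the retain means normal to that hull. Every retain mean then has a component $\mu_r^\perp$ normal to $L$ of length at least $\rho_0$.

Realize the balanced set in $L$, with $g_1=\mathrm{id}$. Extend $g_j$ by an orthogonal map $O_j$ of the normal space, where $O_1=I$ and the other $O_j$ are independent and Haar distributed. Balance is unaffected.

For $j\ne k$, the cosine of the angle between $O_j^{-1}\mu_r^\perp$ and $O_k^{-1}\mu_{r'}^\perp$ exceeds $1/2$ with probability at most $e^{-(d-m)/8}$, by the spherical cap bound (Ball 1997). There are at most $(N|\mathcal R|)^2/2$ such pairs, so with positive probability none of these cosines exceeds $1/2$. Two such vectors, of lengths $a,b\ge\rho_0$, then have squared distance at least $a^2+b^2-ab\ge\rho_0^2$.

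For $j=k$ and $r\neq r'$, we have $\|p_{j,r}-p_{j,r'}\|=\|\mu_r-\mu_{r'}\|\ge\rho_0$. ∎

**Proof of Theorem 1.** Part (a) follows from Theorem 3 and Proposition 1.

The impossibility in (b) follows from Theorems 2 and 3. For a nonconstant example, affine independence gives an affine $\ell$ with $\ell(\mu_1)=-1$ and $\ell(\mu_c)=1$ for $c\ge2$. The network $z\mapsto|\ell(z)|e_1$ deletes.

For (c), let the forget means have algebraically independent coordinates, and suppose that some coordinate $f$ of a deleting network is nonconstant. By Lemma 2, the nonempty set $\{f_j(\mu_c)\}_j$ is independent of $c$.

Transfer $\mu_1,\dots,\mu_{d+2}$ to a real tuple in which $\nu_{d+2}$ lies in the interior of the simplex with vertices $\nu_1,\dots,\nu_{d+1}$. We obtain nonconstant complex affine functions $\tilde f_j$ for which the finite set $S=\{\tilde f_j(\nu_c)\}_j$ is independent of $c$.

An element of $S$ of largest modulus equals $\tilde f_j(\nu_{d+2})$ for some $j$. It is a convex combination, with positive weights, of $\tilde f_j(\nu_1),\dots,\tilde f_j(\nu_{d+1})\in S$. Strict convexity of the disk forces these values to be equal. Then $\tilde f_j$ is constant, a contradiction. ∎
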